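\documentclass[11pt]{amsart}
\usepackage{geometry,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\epsilon}
\newcommand{\he}{\widehat{\epsilon}}
\newcommand{\Reg}{\mathrm{Reg}}

\title[One Reflection Rule for Every Level of Uncertainty]{One Reflection Rule for Every Level of Knightian Uncertainty: Sharp Logarithmic Regret in Concave Ergodic Singular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
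\begin{document}

\begin{abstract}
We consider one-sided ergodic singular control of a one-dimensional diffusion, with an entrance boundary at zero and a unimodal yield function, under entropy-penalized model uncertainty of level $\e$. The known solution reflects the state at a barrier that depends on $\e$. We show that $\e$ need not be known if the ergodic value $\lambda^\e$ satisfies $(\e\lambda^\e)''<0$. A single rule, which resets the barrier according to the average reward earned so far, is then long-run optimal for all $\e\ge0$. For each $\e>0$ its total loss up to time $T$ is at most $(\Gamma(\e)+o(1))\log T$, where $\Gamma$ is explicit in terms of the free boundary. A matching lower bound gives the exact asymptotics of the minimax regret on every compact interval of positive levels. We prove the curvature condition for models with concave drift, convex volatility, profit of negative second derivative and constant marginal reward, and show that without it the regret can be linear. In the associated stationary mean-field game, the same rule supports the equilibria of all ambiguity levels.
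\end{abstract}
\maketitle

\subsection*{Keywords:} singular control; model uncertainty; ergodic criterion; minimax regret; free-boundary problem; stationary mean-field games.
\subsection*{MSC subject classification:} 93E20, 93E35, 91A16, 91A15, 60J70, 35R35.

\section{Introduction}

Mean-field games (MFGs), introduced in \cite{HMC} and \cite{LL}, describe a large population through one agent who responds to an aggregate. In stationary MFGs of singular control, the agent keeps a diffusion on one side of a barrier, and the aggregate is computed from the resulting invariant law (see \cite{CDF}).

An agent who distrusts her model can follow Hansen and Sargent \cite{HS} and let an adverse player, Nature, change the probability measure at a price of $1/\e$ per unit of relative entropy. Cohen et al.\ \cite{CHS} solved an ergodic harvesting problem of this type. Ferrari and Tzouanas \cite{FT} added a running profit and a mean-field interaction. In both works the solution is a barrier $\beta_\e$. The computations in \cite{FT} show the barrier and the aggregate falling as $\e$ grows, which is interpreted there as precaution.

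These prescriptions need a value of $\e$. That number describes a preference, so it cannot be estimated from the state, and it is usually calibrated indirectly (see \cite{AHS}). The choice matters, since a barrier tuned to the wrong level produces a loss proportional to the horizon. We therefore ask how much it costs not to choose $\e$ at all, and whether long-run robustness really obliges an agent to lower her barrier.

\subsection{Our Results}
We work with the control problem of \cite{FT}, assuming that zero is an entrance boundary and that the yield function $\ell^\e$ is unimodal (Assumption \ref{A1}). Let $\lambda^\e$ be the ergodic value, and put $H(\e):=\e\lambda^\e$. The \emph{regret} $\Reg^\e_T(\xi)$ of a control $\xi$ is the amount by which its total robust payoff on $[0,T]$ falls short of the optimum at level $\e$.

Our main result holds when $H''<0$. Consider the rule that, at the times $n^2$, solves
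\[
H'(\he)=\text{average reward earned so far},
\]
truncates the solution to a slowly growing interval, and reflects at $\beta_{\he}$ until the next update. It involves neither $\e$ nor the horizon. We prove that it is long-run optimal for every $\e\ge0$, and that for $\e>0$ its regret is at most $(\Gamma(\e)+o(1))\log T$ (Theorem \ref{T:upper}), where
\begin{equation}\label{Gamma}
\Gamma(\e):=\frac{\nu_\e(\beta_\e)\,|\ell^\e_x(\beta_\e)|}{2\,|H''(\e)|}\Big(\frac{d\beta_\e}{d\e}\Big)^2
\end{equation}
and $\nu_\e$ is the worst-case stationary density. The constant is sharp (Theorem \ref{T:lower}). For every nondegenerate compact interval $I\subset(0,\infty)$,
\begin{equation}\label{main}
\lim_{T\to\infty}\frac1{\log T}\,\inf_{\xi}\,\sup_{\e\in I}\Reg^\e_T(\xi)=\max_{\e\in I}\Gamma(\e).
\end{equation}
The infimum runs over all admissible controls, including those designed for the given $T$ and $I$.

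The condition $H''<0$ is not automatic, because $H$ is a maximum of concave functions. Our second result establishes it for concave models (Assumption \ref{A2} and Theorem \ref{T:concave}), through a sum-of-squares identity for the free-boundary problem. These models include the dirty-capacity benchmark of \cite{FT}, where we also prove that $\Gamma>0$. If $H$ is not concave, the minimax regret is linear in $T$. This happens for uniformly small perturbations of the same benchmark (Proposition \ref{P:example}).

Finally, we return to the MFG (Corollary \ref{C:mfg}). Under the worst-case model of level $\e$, the barrier of our rule converges to $\beta_\e$, so the rule reproduces the equilibria of \cite{FT}. Under the reference model it converges to the ambiguity-neutral barrier. Hence, in concave models whose reference dynamics are correct, the ambiguity-neutral equilibrium is compatible with long-run optimality at every level of ambiguity.

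\subsection{Related Literature}
For known $\e$, the barrier solution is due to \cite{CHS} and \cite{FT}. See \cite{AH} for the neutral case, \cite{GZ} for a two-sided risk-sensitive problem, and \cite{DL} for MFGs with an entropic adversary. We rederive this solution, using the Cole--Hopf transformation as in \cite{CHS}, because we need two derivatives in $\e$. In a related jump-diffusion model, Azze et al.\ \cite{ADF} compute the cost of ignoring ambiguity numerically.

The closest questions appear in two other works. B\"auerle et al.\ \cite{BPS} describe the sets of risk parameters on which a stationary policy of a finite Markov decision process remains optimal. Merhav \cite{M} gives sufficient conditions, for memoryless sources, under which one strategy attains the best exponential rate of all exponential moments of a cost.

Steering by the running average payoff goes back to Blackwell \cite{B}, and was used for controlled Markov chains by Mannor and Shimkin \cite{MS}. Regret against adversarial disturbances in linear systems is studied in \cite{ABHKS}. Regret in the control of diffusions with unknown coefficients is studied in \cite{ACKLP}, \cite{CST} and \cite{PYY}; in our problem the coefficients are known and the criterion is not. The comparison between a maximum and a mixture at the end of our lower bound is familiar from universal coding \cite{CB,R}. We are not aware of an earlier sharp regret law for an unknown ambiguity or risk parameter in stochastic control.

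\subsection{Organization of the Paper}
Section \ref{S2} formulates the problem. Section \ref{S3} treats a known level of ambiguity and proves that $H''<0$ in concave models. Section \ref{S4} proves \eqref{main}. Sections \ref{S5} and \ref{S6} deal with the MFG and the benchmark, and Section \ref{S7} lists open questions. One technical proof is deferred to Appendix \ref{App}.

\section{Problem Formulation}\label{S2}

\subsection{Probabilistic setting}
Let $W$ be a Brownian motion on a filtered space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions. A control $\xi$ is an adapted, nondecreasing, left-continuous process with $\xi_0=0$. It is \emph{admissible} if
\begin{equation}\label{SDE}
dX_t=b(X_t)dt+\sigma(X_t)dW_t-d\xi_t,\qquad X_0=x>0,
\end{equation}
has a solution whose paths, on bounded time intervals, stay in compact subsets of $(0,\infty)$. With $\xi^c$ the continuous part of $\xi$, write
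\[
\int_0^Tg(X_t)\circ d\xi_t:=\int_0^Tg(X_t)d\xi^c_t+\sum_{0\le t<T}\int_{X_{t+}}^{X_t}g(y)dy.
\]
The cumulative reward is $R_T:=\int_0^T\pi(X_t)dt+\int_0^Tc(X_t)\circ d\xi_t$. The profit $\pi$ may depend on a mean-field parameter, which is fixed and suppressed until Section \ref{S5}. The following is in force throughout.

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}
\item $b,\sigma\in C^1([0,\infty))$, $b(0)>0=\sigma(0)$, $\sigma>0$ on $(0,\infty)$, and $b^++\sigma$ has at most linear growth.
\item $\pi\in C([0,\infty))\cap C^1((0,\infty))$ is nonnegative, and $c\in C^2([0,\infty))$ is positive.
\item For each $\e\ge0$, the yield function
\[
\ell^\e:=bc+\pi+\tfrac12\sigma^2(c'-\e c^2)
\]
tends to $-\infty$ at infinity, and there is $\widehat x_\e>0$ with $\ell^\e_x>0$ on $(0,\widehat x_\e)$ and $\ell^\e_x<0$ on $(\widehat x_\e,\infty)$.
\end{enumerate}
\end{assumption}

Item (3) is the shape condition of \cite{FT}. Item (1) covers the affine dynamics of that paper, but not logistic dynamics. We set
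\[
\cL g:=\tfrac12\sigma^2g''+bg',\quad S'(x):=\exp\Big(-\int_1^x\frac{2b}{\sigma^2}\Big),\quad m:=\frac2{\sigma^2S'},\quad \bar c(x):=\int_0^xc.
\]
By (1), $1/S'(0+)=0$ and $\int_0^1S'=\infty$, so zero is unattainable. In particular, \emph{reflection at $\beta$}, meaning an initial jump of size $(x-\beta)^+$ followed by Skorokhod reflection, is admissible. Since $(1/S')'=bm$, the function
\begin{equation}\label{P}
\cP g(x):=S'(x)\int_0^xg(y)m(y)dy,\qquad \cP g(0):=\frac{g(0)}{b(0)},
\end{equation}
is continuous on $[0,\infty)$ whenever $g$ is. Moreover, $|\cP g(x)|\le C\sup_{[0,x]}|g|$ for $x$ in a bounded set. Here and below, $C$ and $c_0$ are positive constants that may change from line to line.

The next assumption is used only where it is mentioned.

\begin{assumption}[Concave model]\label{A2}
The function $c$ is constant, and $b,\sigma,\pi\in C^2((0,\infty))$ satisfy $b''\le0$, $\pi''\le0$, $b''+\pi''<0$ and $\sigma''\ge0$.
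\end{assumption}

\subsection{The robust criterion and the regret}
Let $\mathcal H_T(\Q)$ be the relative entropy of $\Q$ with respect to $\PP$ on $\cF_T$. For $\e>0$, the Gibbs variational formula gives
\begin{equation}\label{J}
J^\e_T(\xi):=\inf_{\Q}\Big\{\E^\Q[R_T]+\frac1\e\mathcal H_T(\Q)\Big\}=-\frac1\e\log\E\big[e^{-\e R_T}\big].
\end{equation}
We put $J^0_T(\xi):=\E[R_T]$, which is the increasing limit of $J^\e_T(\xi)$ as $\e\downarrow0$.

\begin{definition}
The regret of an admissible control $\xi$ is $\Reg^\e_T(\xi):=\sup_{\xi'}J^\e_T(\xi')-J^\e_T(\xi)$. The control is \emph{long-run optimal at level $\e$} if $\Reg^\e_T(\xi)=o(T)$.
\end{definition}

Proposition \ref{P:saddle} relates this to the saddle-point formulation of \cite{FT}.

\section{Solving the Ergodic Zero-Sum Game at a Known Level}\label{S3}

\subsection{The free-boundary problem}
We shall have to evaluate a barrier $\beta$ at levels $\eta$ for which it is not optimal. The next lemma is proved in Appendix \ref{App}.

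\begin{lemma}\label{L:fixed}
For $\beta>0$ and $\eta\ge0$ there are $\Lambda=\Lambda(\beta,\eta)\ge0$ and $v=v(\cdot;\beta,\eta)\in C^1([0,\infty))$, with $v(0)=0$ and $v(\cdot;\beta,0)=0$, such that
\begin{equation}\label{ODE}
\cL v-\tfrac12\sigma^2v_x^2+\eta\pi=\Lambda\ \text{ on }(0,\beta),\qquad v_x=\eta c\ \text{ on }[\beta,\infty).
\end{equation}
Put $\phi:=v_x$, $z:=v_{x\eta}$ and $\cA:=\cL-\sigma^2\phi\,\partial_x$, and let $\nu$ be the probability density on $(0,\beta]$ proportional to $e^{-2v}m$. Then the following hold.
\begin{enumerate}
\item $\Lambda$ is $C^2$, and $v=-\log U(\cdot;\eta,\Lambda)$ on $[0,\beta]$. The function $U$ does not depend on $\beta$, and is entire in $(\eta,\Lambda)$ with values in $C^1([0,\infty))\cap C^3((0,\infty))$. In particular, $v$ is locally Lipschitz in $(\beta,\eta)$, uniformly for bounded $x$.
\item $\Lambda=\eta\lambda$, where $\lambda(\beta,\eta)$ is the average of $\ell^\eta$ over $(0,\beta)$ with weight $e^{-v-\eta\bar c}m$. The function $\lambda$ is $C^1$, and
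\begin{gather}
\lambda_\beta=\nu(\beta)\big(\ell^\eta(\beta)-\lambda\big),\label{dbeta}\\
\phi-\eta c=\eta\,e^{v+\eta\bar c}\,\cP\big[(\lambda-\ell^\eta)e^{-v-\eta\bar c}\big]\quad\text{on }[0,\beta].\label{gap}
\end{gather}
\item $s^2(\beta,\eta):=-\Lambda_{\eta\eta}=\int\sigma^2z^2\,d\nu>0$.
\item Under reflection at $\beta$, the process $Z_t:=\exp(\Lambda t-\eta R_t-v(X_t)+v(x))$ is a martingale. Under the measure $\Q$ with density $Z_L$ there is a continuous martingale $N$ with $N_0=0$ and
\[
|R_L-\Lambda_\eta L-N_L|\le C,\qquad \langle N\rangle_L\le CL,\qquad |\E^\Q[N_L^2]-s^2(\beta,\eta)L|\le C.
\]
The constant $C$ is uniform in $L>0$ and in bounded $x$, $\eta$, $\beta$, $1/\beta$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{P:barrier}
For $\e\ge0$, the function $\lambda(\cdot,\e)$ has a unique maximizer $\beta_\e$. It satisfies $\beta_\e>\widehat x_\e$ and $\lambda^\e:=\lambda(\beta_\e,\e)=\ell^\e(\beta_\e)$. The map $\e\mapsto\beta_\e$ is $C^1$ on $[0,\infty)$, and $\bar x:=\sup_\e\beta_\e<\infty$. The function $H(\e):=\e\lambda^\e$ is $C^2$, with
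\begin{equation}\label{H2}
H'(\e)=\Lambda_\eta(\beta_\e,\e),\qquad D(\e):=-H''(\e)=s^2(\e)-k(\e).
\end{equation}
Here $s^2(\e):=s^2(\beta_\e,\e)$ and $k(\e):=\e\,\nu_\e(\beta_\e)|\ell^\e_x(\beta_\e)|(\beta'_\e)^2$, where $\nu_\e$ is the density $\nu$ at $(\beta_\e,\e)$ and $\beta'_\e:=d\beta_\e/d\e$.
\end{proposition}

\begin{proof}
Since $\lambda$ is an average of $\ell^\e$, the difference $\ell^\e(\beta)-\lambda(\beta,\e)$ is positive for $\beta\le\widehat x_\e$. As long as it is positive, $\lambda$ increases by \eqref{dbeta}. Because $\ell^\e\to-\infty$, the difference has a zero. At any zero its derivative is $\ell^\e_x(\beta)<0$. Hence the zero is unique, maximizes $\lambda$, and is $C^1$ in $\e$. It is bounded because $\ell^0(\beta_\e)\ge\ell^\e(\beta_\e)=\lambda^\e\ge0$.

The identity $\Lambda_\beta(\beta_\e,\e)=0$ gives the formula for $H'$, and also $\Lambda_{\beta\eta}=-\Lambda_{\beta\beta}\beta'_\e$. Thus $H''=\Lambda_{\eta\eta}-\Lambda_{\beta\beta}(\beta'_\e)^2$. Finally, $\Lambda_{\beta\beta}=\e\nu_\e(\beta_\e)\ell^\e_x(\beta_\e)$ by \eqref{dbeta}.
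\end{proof}

For $\e>0$ with $D(\e)>0$, the constant \eqref{Gamma} therefore satisfies
\begin{equation}\label{Gamma2}
\e\,\Gamma(\e)=\frac{k(\e)}{2D(\e)}=\frac{s^2(\e)}{2D(\e)}-\frac12.
\end{equation}
The upper bound will produce the first expression, and the lower bound the second.

\subsection{Verification Result}
Let $v^\e,\phi^\e,z^\e,\cA^\e$ denote the objects of Lemma \ref{L:fixed} at $(\beta_\e,\e)$, and put
\begin{gather*}
\psi^\e:=-\sigma\phi^\e,\qquad w^\e:=\phi^\e-\e c,\qquad a^\e:=H(\e)-\cL v^\e+\tfrac12\sigma^2(\phi^\e)^2-\e\pi,\\
M^\e_t:=\exp\big(H(\e)t-\e R_t-v^\e(X_t)\big).
\end{gather*}

\begin{proposition}\label{P:ver}
For $\e>0$ the following hold.
\begin{enumerate}
\item The map $(x,\e)\mapsto v^\e(x)$ is $C^2$ on $(0,\infty)^2$. Moreover, $\partial_\e\phi^\e=z^\e$, and $\partial^2_\e v^\e$ is bounded in $x$, locally uniformly in $\e$.
\item $w^\e$ is positive on $[0,\beta_\e)$ and zero elsewhere, while $a^\e$ is positive on $(\beta_\e,\infty)$ and zero elsewhere. In particular, $v^\e\ge0$.
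\item For every admissible control, $M^\e$ is a submartingale and, with $\mathcal E$ the stochastic exponential,
\begin{equation}\label{density}
\mathcal E\Big(\int_0^\cdot\psi^\e(X_t)dW_t\Big)_T\le M^\e_T/M^\e_0.
\end{equation}
\item $\sup_\xi J^\e_T(\xi)=\lambda^\e T+O(1)$, locally uniformly in $\e>0$. Also, $\sup_\xi J^0_T(\xi)\le\lambda^0T+C$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of (1):} The function $g(x,\e):=-\log U(x;\e,H(\e))-\e\bar c(x)$ is $C^2$ near $\{0<x\le\beta_\e\}$, and
\[
v^\e(x)=\e\bar c(x)+g(x\wedge\beta_\e,\e).
\]
On the curve $x=\beta_\e$ we have $g_x=0$, and $g_{xx}=0$ by \eqref{ODE} and $\lambda^\e=\ell^\e(\beta_\e)$. Differentiating along the curve gives $g_{x\e}=0$ there as well. Hence the gradient of $g(x\wedge\beta_\e,\e)$ is $(g_x,g_\e)(x\wedge\beta_\e,\e)$, which is $C^1$, and $\partial^2_\e v^\e=g_{\e\e}(x\wedge\beta_\e,\e)$. The equality $\partial_\e\phi^\e=z^\e$ follows from $H'=\Lambda_\eta$.

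\textbf{Proof of (2):} The function $\lambda^\e-\ell^\e$ decreases on $[0,\widehat x_\e]$, is negative on $[\widehat x_\e,\beta_\e)$, and has weighted mean zero. So it changes sign exactly once on $[0,\beta_\e)$, from positive to negative, and \eqref{gap} gives $w^\e>0$ there. On $(\beta_\e,\infty)$ we have $a^\e=\e(\lambda^\e-\ell^\e)>0$.

\textbf{Proof of (3):} By It\^o's formula,
\[
\frac{M^\e_T}{M^\e_0}=\mathcal E\Big(\int_0^\cdot\psi^\e(X_t)dW_t\Big)_T\exp\Big(\int_0^Ta^\e(X_t)dt+\int_0^Tw^\e(X_t)\circ d\xi_t\Big).
\]
This gives \eqref{density} and shows that $M^\e$ is a local submartingale. It is a submartingale because $M^\e_t\le e^{H(\e)t}$.

\textbf{Proof of (4):} By (3) and $v^\e\ge0$, every control satisfies $J^\e_T\le\lambda^\e T+v^\e(x)/\e$. Reflection at $\beta_\e$ attains $\lambda^\e T+O(1)$ by Lemma \ref{L:fixed}(4). Since $v^\e(x)/\e$ stays bounded as $\e\downarrow0$, the last claim follows in the limit.
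\end{proof}

\subsection{Concavity in the level of ambiguity}
In \eqref{H2}, the variance $s^2$ competes with the term $k$, which comes from the motion of the free boundary. In concave models the variance wins.

\begin{theorem}[Strict concavity]\label{T:concave}
Under Assumptions \ref{A1} and \ref{A2}, $H''(\e)<0$ for all $\e\ge0$.
\end{theorem}

\begin{proof}
Since $k(0)=0$, we may fix $\e>0$. We drop it from the notation and work on $(0,\beta]$. Put $A:=\sigma^2/2$, $\omega:=-\phi'$, and
\[
E(x,p):=b(x)p-A(x)p^2+\e\pi(x)-H.
\]
Then \eqref{ODE} reads $A\omega=E(x,\phi)$. The function $E(\cdot,p)$ is strictly concave for $p>0$, and $\phi\ge\e c>0$. By \eqref{P} and \eqref{gap}, $E(0,p)=b(0)(p-\phi(0))$.

\medskip
\textbf{Step 1: $\omega>0$ on $(0,\beta)$, and $\omega$ does not tend to zero at $0$.}
At a zero of $\omega$ we have $A\omega'=E_x(x,\phi)$. In particular,
\begin{equation}\label{omega}
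\omega(\beta)=0,\qquad A(\beta)\omega'(\beta)=\e\ell_x(\beta)<0,
\end{equation}
so $\omega>0$ just to the left of $\beta$. Suppose that $\omega$ has a largest zero $x_1\in(0,\beta)$, and let $p_1:=\phi(x_1)$. Then $E(x_1,p_1)=0\le E_x(x_1,p_1)$, so $E(\cdot,p_1)<0$ on $[0,x_1)$. Taking $x=0$ gives $\phi(0)>p_1$. On $(0,x_1)$ we obtain $(\phi-p_1)'\ge\vartheta\,(\phi-p_1)$, with $\vartheta$ continuous on $(0,x_1]$. Hence $\phi(x_1)>p_1$, a contradiction.

Suppose next that $\omega(0+)=0$, and let $p_0:=\phi(0)$. Then $\phi(x)-p_0=o(x)$, so $E(x,p_0)=o(x)$. Strict concavity forces $E(x,p_0)<0$ for $x>0$. For small $x$, the function $E(x,\cdot)$ increases on $[0,p_0]$, and $\phi(x)<p_0$. Thus $A\omega<0$ near zero, again a contradiction.

\medskip
\textbf{Step 2: A sum of squares.}
Let $\zeta:=z-\phi/\e$, so that $\zeta(\beta)=0$. Differentiate \eqref{ODE} in $\e$, and subtract \eqref{ODE} divided by $\e$. This gives
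\begin{equation}\label{zeta}
A\zeta'+(b-2A\phi)\zeta=H'-H/\e+A\phi^2/\e.
\end{equation}
Put $B:=b'-2A'\phi$. One $x$-derivative of \eqref{zeta} and two of \eqref{ODE} yield
\begin{align*}
\cA\zeta&=-A'\zeta'-(B+2A\omega)\zeta+(A'\phi^2-2A\phi\omega)/\e,\\
\cA\omega&=-2A'\omega'-(A''+2B+2A\omega)\omega-A''\phi^2+b''\phi+\e\pi''.
\end{align*}
Define $r:=\zeta/\omega$ and $\Upsilon:=\zeta^2/\omega$. Then $\cA\Upsilon=2r\cA\zeta-r^2\cA\omega+2A\omega(r')^2$. Using $\zeta'=\omega'r+\omega r'$ and $z=\omega r+\phi/\e$, we find
\begin{align*}
\cA\Upsilon+\sigma^2z^2
&=\omega\big(2A(r')^2-2A'rr'+A''r^2\big)+\phi^2\Big(\frac{2A}{\e^2}+\frac{2A'r}{\e}+A''r^2\Big)-(b''\phi+\e\pi'')r^2\\
&=\omega(\sigma r'-\sigma'r)^2+\phi^2\Big(\frac\sigma\e+\sigma'r\Big)^2+\big(\sigma\sigma''(\omega+\phi^2)-b''\phi-\e\pi''\big)r^2=:\Sigma.
\end{align*}
All three terms of $\Sigma$ are nonnegative. The third is positive where $r\ne0$, and the second is positive where $r=0$. So $\Sigma>0$ on $(0,\beta)$.

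\medskip
\textbf{Step 3: Integration.}
Differentiating $\omega(\beta_\e)=0$ in $\e$ gives $\omega'(\beta)\beta'_\e=z'(\beta)=\zeta'(\beta)$. By \eqref{omega}, $r$ extends in a $C^1$ way to $\beta$, with
\begin{equation}\label{rbeta}
r(\beta)=\zeta'(\beta)/\omega'(\beta)=\beta'_\e.
\end{equation}
Let $\rho:=A\nu$, so that $\nu\cA g=(\rho g')'$. Then $\rho(\beta)\Upsilon'(\beta)=\rho(\beta)\omega'(\beta)(\beta'_\e)^2=-k$. Integrating the identity of Step 2 against $\nu$, we obtain
\[
\lim_{x\downarrow0}\rho(x)\Upsilon'(x)=s^2-k-\int\Sigma\,d\nu\in[-\infty,\infty).
\]
Near zero, $1/\rho$ is comparable to $S'$ and is not integrable. A negative limit would therefore give $\Upsilon(0+)=\infty$. Since $\zeta$ is bounded, this would mean $\omega(0+)=0$, which Step 1 excludes. Hence $-H''=s^2-k\ge\int\Sigma\,d\nu>0$.
\end{proof}

\section{Solving the Game at All Levels Simultaneously}\label{S4}

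\subsection{The adaptive reflection rule}
In this subsection we assume that $H''<0$ on $[0,\infty)$. By Lemma \ref{L:fixed}(4) and \eqref{H2}, $H'(\e)$ is the average reward when both players act at level $\e$. Our rule inverts this relation. For $K>0$, let
\[
\he_K(y):=\operatorname*{arg\,max}_{0\le\eta\le K}\{H(\eta)-\eta y\}.
\]
This function is Lipschitz in $(y,K)$ for bounded $K$, and it vanishes for $y\ge H'(0)=\lambda^0$.

\begin{definition}\label{D:rule}
Let $t_n:=n^2$, and let $(K_n)_{n\ge1}$ be a positive nondecreasing sequence. The control $\widehat\xi$ reflects at $\beta_0$ during $[0,1)$. For $n\ge1$ it reflects at $\beta_{\he_n}$ during $[t_n,t_{n+1})$, where
\[
y_n:=R_{t_n}/t_n,\qquad \he_n:=\he_{K_n}(y_n).
\]
\end{definition}

This control is admissible and keeps $X_t\le\bar x$ for $t>0$.

\begin{theorem}[Upper bound]\label{T:upper}
Let Assumption \ref{A1} hold, and let $H''<0$ on $[0,\infty)$. There is a deterministic sequence $K_n\uparrow\infty$ such that, for every initial state and every compact $I\subset(0,\infty)$,
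\[
\limsup_{T\to\infty}\ \sup_{\e\in I}\Big(\frac{\Reg^\e_T(\widehat\xi)}{\log T}-\Gamma(\e)\Big)\le0.
\]
Moreover, $\widehat\xi$ is long-run optimal at every level $\e\ge0$.
\end{theorem}

The proof uses a Lyapunov function that interpolates geometrically between $e^{H(\e)t-\e R_t}$ and the maximum of this quantity over all levels. The sharp constant comes from giving the maximum as little weight as possible.

Fix an integer $i\ge1$. Let $\e\in[1/i,i]$ and $K\ge i+1$, and evaluate $s^2$, $k$, $D$ at $\e$. All estimates below are uniform in such $\e$. Put
\[
y_\e:=H'(\e),\qquad \gamma:=\frac{k+D/(2i)}{s^2}\in(0,1),\qquad \Psi_K(y):=\max_{0\le\eta\le K}\{H(\eta)-H(\e)-(\eta-\e)y\}.
\]
The function $\Psi_K$ is convex and nonnegative, vanishes only at $y_\e$, and has derivative $\e-\he_K$. It does not depend on $K$ on $[H'(i+1),\infty)$. On $(H'(i+1),\lambda^0)$ it satisfies $\Psi_K''=1/D(\he_K)$.

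For $r>0$, let $j$ be the function with $j(0)=0$ whose derivative is continuous, equals $\gamma$ on $[0,r]$, is affine on $[r,2r]$, and equals $1$ afterwards. Define
\begin{gather*}
G_K(y):=H(\e)-\e y+j(\Psi_K(y)),\qquad \gamma_y:=j'(\Psi_K(y)),\\
\eta_K(y):=-G_K'(y)=(1-\gamma_y)\e+\gamma_y\he_K(y)\in[0,K].
\end{gather*}

\begin{lemma}\label{L:theta}
There are $r,c_0>0$, depending on $i$ but not on $\e$ or $K$, such that $\{\Psi_K\le2r\}\subset(H'(i+1),\lambda^0)$ and
\[
\Theta_K(y):=G_K(y)+y\,\eta_K(y)-\Lambda\big(\beta_{\he_K(y)},\eta_K(y)\big)\le-c_0\min\{(y-y_\e)^2,1\}.
\]
\end{lemma}

\begin{proof}
The set $\{\Psi_K\le2r\}$ shrinks to $y_\e$ as $r\downarrow0$, uniformly in $\e$ and $K$. This gives the inclusion. Omit $K$ and the argument $y$. Since $\Psi=H(\he)-H(\e)-(\he-\e)y$, we have
\[
\Theta=\big[j(\Psi)-\gamma_y\Psi\big]+\big[(1-\gamma_y)H(\e)+\gamma_yH(\he)-\Lambda(\beta_{\he},\eta)\big].
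\]
The first bracket is at most $-r(\gamma_y-\gamma)$. The second vanishes if $\Psi\ge2r$, because then $\gamma_y=1$.

Suppose that $\Psi\le2r$. The functions $H$ and $\Lambda(\beta_{\he},\cdot)$ have the same value and derivative at $\he$, and $\eta-\he=(1-\gamma_y)(\e-\he)$. By Taylor's formula at $\he$, the second bracket equals
\[
-\tfrac12(1-\gamma_y)(\e-\he)^2\big(D-(1-\gamma_y)s^2+o(1)\big)\qquad\text{as }r\downarrow0.
\]
Now $D-(1-\gamma_y)s^2\ge\gamma s^2-k=D/(2i)$. For small $r$, the second bracket is thus at most $-c_0(1-\gamma_y)(y-y_\e)^2$. The claim follows because $(\gamma_y-\gamma)+(1-\gamma_y)=1-\gamma$ is bounded away from zero.
\end{proof}

Fix this $r$. With $L_n:=t_{n+1}-t_n=2n+1$, set
\[
v_n:=v\big(\cdot\,;\beta_{\he_n},\eta_{K_n}(y_n)\big),\qquad \Phi_n:=\exp\big(t_nG_{K_n}(y_n)-v_n(X_{t_n})\big).
\]

\begin{lemma}\label{L:block}
For each $\bar K$ there is $n_0(i,\bar K)\ge2$, independent of $x$, $\e$ and $(K_n)$, with the following property. If $n\ge n_0$, $i+1\le K_n\le K_{n+1}\le\bar K$ and $K_{n+1}-K_n\le1/(n\log n)$, then $|v_n(X_{t_n})|\le i^{-1}\log t_n$ and
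\begin{equation}\label{block}
\E[\Phi_{n+1}\mid\cF_{t_n}]\le\Phi_n\exp\Big(\Big(\frac k{2D}+\frac1i\Big)\frac{L_n}{t_n}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Constants may depend on $i$ and $\bar K$, and $o(1)$ denotes a deterministic quantity that vanishes as $n\to\infty$. The first claim holds because $|v_n|\le C$ on $[0,\bar x]$. We prove \eqref{block} in three steps. Write $t,L,y,K$ for $t_n,L_n,y_n,K_n$, and $y',K'$ for $y_{n+1},K_{n+1}$. Let $\beta:=\beta_{\he_n}$, $\eta:=\eta_K(y)$, and
\[
\Delta:=R_{t+L}-R_t-yL=(t+L)(y'-y),\qquad d:=|y-y_\e|.
\]

\textbf{Step 1: Change of measure.}
Let $Z$ be the density of Lemma \ref{L:fixed}(4) for the parameters $(\beta,\eta)$ and the period $[t,t+L)$. Let $\Q$ be the corresponding measure, conditionally on $\cF_t$. Direct substitution gives $\Phi_{n+1}/\Phi_n=Z\exp(L\Theta_K(y)+Y)$, where
\[
Y:=(t+L)\big[G_{K'}(y')-G_K(y)+\eta(y'-y)\big]+v_n(X_{t+L})-v_{n+1}(X_{t+L}).
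\]
We must therefore bound $L\Theta_K(y)+\log\E^\Q[e^Y]$.

On $[\lambda^0,\infty)$ we have $\he_K=\eta_K=0$, and $G_K$ is a constant independent of $K$. If $y\ge4\lambda^0$, then $y'\ge y/4\ge\lambda^0$, so $Y=0$ and \eqref{block} holds. From now on $y<4\lambda^0$. Then $d\le C$ and $\Theta_K(y)\le-c_0d^2$.

\medskip
\textbf{Step 2: A pathwise bound on $Y$.}
Since $\gamma s^2/(2D)=k/(2D)+1/(4i)$, we can fix $\delta>0$ with
\begin{equation}\label{delta}
\tfrac12(1+\delta)\Big(\frac\gamma D+\delta\Big)(s^2+\delta)\le\frac k{2D}+\frac1{2i}.
\end{equation}
The function $G_K'$ is Lipschitz, and $G_K''=\gamma/D(\he_K)$ near $y_\e$. Hence, for almost every $u$,
\[
G_K''(u)\le\min\{C,\ \gamma/D+\delta+C|u-y_\e|\}.
\]
For fixed $K$, the parameters of $v_n$ are Lipschitz in $y$.

Replacing $K$ by $K'$ changes $G_K(y')$ and these parameters by at most $C(K'-K)$, and only if $y'<H'(i+1)$. The indicator of this event is at most $C(y'-y_\e)^2\le C(d^2+\Delta^2/t^2)$. Also, $(t+L)(K'-K)\le CL/\log n$. Taylor's formula now gives
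\begin{equation}\label{Y}
Y\le\frac{\Delta^2}{2t}\min\Big\{C,\ \frac\gamma D+\delta+Cd+\frac{C|\Delta|}t\Big\}+\frac{C|\Delta|}t+\frac{CL}{\log n}\Big(d^2+\frac{\Delta^2}{t^2}\Big).
\end{equation}

\medskip
\textbf{Step 3: Taking expectations.}
Define $\Xi$ by $\Delta=(\Lambda_\eta(\beta,\eta)-y)L+\sqrt L\,\Xi$. If $y=y_\e$, then $(\beta,\eta)=(\beta_\e,\e)$ and $\Lambda_\eta=y_\e$. Therefore $|\Lambda_\eta(\beta,\eta)-y|\le Cd$. By Lemma \ref{L:fixed}(4) and the continuity of $s^2(\cdot,\cdot)$, for large $n$,
\[
\E^\Q\big[e^{c_0\Xi^2}\big]\le C,\qquad \E^\Q[\Xi^2]\le s^2+\delta+Cd.
\]
Insert $\Delta^2\le(1+\delta)L\Xi^2+Cd^2L^2$ and $|\Delta|\le CdL+\sqrt L|\Xi|$ into \eqref{Y}. We obtain
\[
Y\le o(1)Ld^2+\frac Lt(Cd+Y_1),
\]
where
\[
Y_1:=\frac{1+\delta}2\,\Xi^2\min\Big\{C,\ \frac\gamma D+\delta+Cd+\frac{C\sqrt L|\Xi|}t\Big\}+\frac{C|\Xi|}{\sqrt L}+\frac{CL\,\Xi^2}t.
\]
Since $0\le Y_1\le C(1+\Xi^2)$ and $L/t\to0$, we have $\E^\Q[e^{(L/t)Y_1}]\le1+(L/t)\E^\Q[Y_1]+C(L/t)^2$. By \eqref{delta}, $\E^\Q[Y_1]\le k/(2D)+1/(2i)+Cd+o(1)$. Altogether,
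\[
L\Theta_K(y)+\log\E^\Q[e^Y]\le\frac Lt\Big(\frac k{2D}+\frac1{2i}+o(1)+Cd-(c_0-o(1))\,td^2\Big).
\]
For large $n$, the last two terms in the bracket add up to at most $C/t$. This proves \eqref{block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Start from $K_1=1$. Once the sequence has reached an integer $p$, hold it there until $n\ge\max_{i\le p}n_0(i,p+1)$. Then raise it to $p+1$ in steps of at most $1/(n\log n)$. The series $\sum1/(n\log n)$ diverges, so $K_n\uparrow\infty$. For each $i$, Lemma \ref{L:block} applies from some index $n_1(i)$ on.

The variable $\Phi_{n_1}$ is bounded, because $y_{n_1}\ge0$ and $G_K$ is nonincreasing. Moreover, $\sum_{p\le n}L_p/t_p=\log t_n+O(1)$. Iterating \eqref{block} and using \eqref{Gamma2} gives $\E[\Phi_n]\le Ct_n^{\e\Gamma(\e)+1/i}$. Now $j(\Psi_{K_n})\ge\gamma\Psi_{i+1}$, $v^\e\ge0$ and $|v_n(X_{t_n})|\le i^{-1}\log t_n$. Hence
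\begin{equation}\label{key}
\E\big[M^\e_{t_n}\exp\big(\gamma t_n\Psi_{i+1}(y_n)\big)\big]\le C\,t_n^{\e\Gamma(\e)+2/i},\qquad \e\in[1/i,i],\quad n\ge n_1(i).
\end{equation}
For $t_n\le T\le t_{n+1}$, the boundedness of $X$ and the submartingale property give
\[
\E\big[e^{H(\e)T-\e R_T}\big]\le C\,\E[M^\e_T]\le C\,\E[M^\e_{t_{n+1}}]\le C\,T^{\e\Gamma(\e)+2/i}.
\]
By \eqref{J} and Proposition \ref{P:ver}(4), it follows that $\Reg^\e_T(\widehat\xi)\le(\Gamma(\e)+2/(i\e))\log T+C$ on $[1/i,i]$. Since $i$ is arbitrary, the first claim follows.

Finally, $\liminf_TJ^0_T(\widehat\xi)/T\ge\lim_TJ^\e_T(\widehat\xi)/T=\lambda^\e$ for every $\e>0$, and $\lambda^\e\to\lambda^0$ as $\e\downarrow0$. So $\widehat\xi$ is also long-run optimal at level zero.
\end{proof}

\subsection{Sharpness of the constant}

\begin{theorem}[Lower bound]\label{T:lower}
Let Assumption \ref{A1} hold, and let $I\subset(0,\infty)$ be a nondegenerate compact interval on which $H''<0$. Then
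\[
\liminf_{T\to\infty}\frac1{\log T}\,\inf_\xi\,\sup_{\e\in I}\Reg^\e_T(\xi)\ge\max_{\e\in I}\Gamma(\e).
\]
Consequently, \eqref{main} holds whenever $H''<0$ on $[0,\infty)$, and in particular under Assumption \ref{A2}.
\end{theorem}

\begin{proof}
The regret is nonnegative and $\Gamma$ is continuous on $I$. So it suffices to obtain the bound $\Gamma(\e)$ for each interior point $\e$ of $I$ with $\Gamma(\e)>0$. By \eqref{Gamma2}, we can write $s^2(\e)/(2D(\e))=\mu+4\delta$ with $\mu>1/2$ and $\delta>0$ arbitrarily small. We show that, under any control, the maximum of $M^\eta_T$ over $\eta$ near $\e$ has expectation at least of order $T^\mu$.

\medskip
\textbf{Step 1: A corrector.}
Let $q^\eta:=\sigma^2(z^\eta)^2/(2D(\eta))$, so that $\int q^\e d\nu_\e=\mu+4\delta$. Define
\[
\chi_0':=e^{2v^\e}\,\cP\big[(\mu+3\delta-q^\e)e^{-2v^\e}\big].
\]
Then $\chi_0'$ is continuous on $[0,\infty)$, $\cA^\e\chi_0+q^\e=\mu+3\delta$, and $\chi_0'(\beta_\e)<0$. Choose $0<x_1<\beta_\e<x_2<x_3$ with $\chi_0'<0$ on $[x_1,x_3]$. Multiply $\chi_0'$ by a smooth nonnegative cutoff equal to $1$ on $[0,x_2]$ and to $0$ on $[x_3,\infty)$, and let $\chi$ be a primitive of the product. Then $\chi$ and $\chi'$ are bounded, and $\chi'\le0$ on $[x_1,\infty)$.

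By Proposition \ref{P:ver} and continuity, for all small $h>0$ we have $I':=[\e-2h,\e+2h]\subset I$ and, for $|\eta-\e|\le h$,
\begin{equation}\label{three}
w^\eta\ge c_0\text{ on }[0,x_1],\qquad a^\eta\ge c_0\text{ on }[x_2,\infty),\qquad \cA^\eta\chi+q^\eta\ge\mu+2\delta\text{ on }(0,x_2].
\end{equation}
Moreover, $|\cA^\eta\chi|\le C$ on $(0,\infty)$.

\medskip
\textbf{Step 2: A submartingale.}
The function $p(\eta):=(h^2-(\eta-\e)^2)^{-1}$ is convex on $(\e-h,\e+h)$, blows up at the endpoints, and satisfies $p''\le Cp^3$. Define
\[
\mathcal U(t,R,x):=\max_{|\eta-\e|<h}\big\{H(\eta)t-\eta R-v^\eta(x)-t^{-1/4}p(\eta)\big\}.
\]
The second $\eta$-derivative of the expression in braces is $-\mathcal D$, where
\[
\mathcal D:=tD(\eta)+\partial^2_\eta v^\eta(x)+t^{-1/4}p''(\eta).
\]
By Proposition \ref{P:ver}(1), $\mathcal D>0$ for large $t$, uniformly in $x$ and $\eta$. The maximizer $\eta=\eta(t,R,x)$ is then unique and $C^1$, with $\eta_x=-z^\eta/\mathcal D$. Hence
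\[
\mathcal U_t=H(\eta)+\tfrac14t^{-5/4}p(\eta),\quad \mathcal U_R=-\eta,\quad \mathcal U_x=-\phi^\eta,\quad \mathcal U_{xx}=-\phi^\eta_x+(z^\eta)^2/\mathcal D.
\]
Let $\mathcal G:=\mathcal U+\chi(x)/t-\mu\log t$. Exerting control changes $\mathcal G$ at the rate
\[
c\,\mathcal G_R-\mathcal G_x=w^\eta-\chi'/t.
\]
For large $t$ this is nonnegative, by \eqref{three} and the sign of $\chi'$. A jump of $\mathcal G$ is an integral of the same quantity, so it is nonnegative too.

The drift of $e^{\mathcal G(t,R_t,X_t)}$ is $e^{\mathcal G}$ times
\[
\mathcal G_t+\pi\mathcal G_R+\cL\mathcal G+\tfrac12\sigma^2\mathcal G_x^2\ \ge\ a^\eta+\frac{p(\eta)}{4t^{5/4}}+\frac{\sigma^2(z^\eta)^2}{2\mathcal D}+\frac{\cA^\eta\chi-\mu}t-\frac C{t^2}.
\]
The first three terms on the right are nonnegative, and the others are $O(1/t)$. For large $t$, the sum is nonnegative in each of the following cases.
\begin{itemize}
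\item If $x\ge x_2$, the first term is at least $c_0$.
\item If $p(\eta)\ge t^{1/3}$, the second term is at least $t^{-11/12}/4$.
\item Otherwise, $\mathcal D=tD(\eta)+O(t^{3/4})$ and $q^\eta(x)\le C$. The third term is then at least $(q^\eta-\delta)/t$, and by \eqref{three} the sum is at least $\delta/t-C/t^2$.
\end{itemize}
So there is $t_*$, independent of the control, such that $e^{\mathcal G}$ is a local submartingale on $[t_*,\infty)$. It is bounded on bounded time intervals, since $R\ge0$ and $v^\eta\ge0$. At time $t_*$ it is at least $c_0M^\e_{t_*}$, and $\E[M^\e_{t_*}]\ge M^\e_0$. For all admissible controls and all $T\ge t_*$, we conclude that
\begin{equation}\label{sup}
\E\Big[\sup_{|\eta-\e|<h}M^\eta_T\Big]\ge c_0T^\mu.
\end{equation}

\medskip
\textbf{Step 3: From the maximum to a single level.}
On $I'$ we have $\partial^2_\eta\log M^\eta_T\ge-CT$. Hence, for $|\eta-\e|<h$ and $0\le u\le T^{-1/2}\le h$,
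\[
M^\eta_T\le C\big(M^{\eta-u}_TM^{\eta+u}_T\big)^{1/2}\le C\big(M^{\eta-u}_T+M^{\eta+u}_T\big).
\]
Averaging over $u$ bounds the supremum in \eqref{sup} by $C\sqrt T\int_{I'}M^\eta_Td\eta$. So some $\eta\in I'$ satisfies
\[
\E\big[e^{H(\eta)T-\eta R_T}\big]\ge\E[M^\eta_T]\ge c_0T^{\mu-1/2}.
\]
By Proposition \ref{P:ver}(4), $\Reg^\eta_T(\xi)\ge\frac{\mu-1/2}{\e+2h}\log T-C$, with $C$ independent of $\xi$. Divide by $\log T$ and let $T\to\infty$. Then let $h\downarrow0$ and $\delta\downarrow0$, and use \eqref{Gamma2}.
\end{proof}

\begin{proposition}\label{P:linear}
If $H$ is not concave on a compact interval $I\subset(0,\infty)$, then $\inf_\xi\sup_{\e\in I}\Reg^\e_T(\xi)\ge c_0T-C$.
\end{proposition}

\begin{proof}
Choose $\e_1,\e_2\in I$, with midpoint $\e_3$, such that $H(\e_1)+H(\e_2)>2H(\e_3)$. By the Cauchy--Schwarz inequality, $\e_1J^{\e_1}_T+\e_2J^{\e_2}_T\le2\e_3J^{\e_3}_T$ for every control. The right-hand side is at most $2H(\e_3)T+C$. Proposition \ref{P:ver}(4) now gives the claim.
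\end{proof}

\section{Mean-Field Equilibrium}\label{S5}

We first identify the long-run behavior of $\widehat\xi$. For a control under which the stochastic exponential in \eqref{density} is a martingale, let $\Q^\e$ be the consistent family of measures that it defines on the $\cF_T$. This applies to $\widehat\xi$, whose state is bounded. Note that $\Q^0=\PP$. For $\e>0$, the payoff in the zero-sum game of \cite{FT} is
\[
\mathcal J^\e(\xi,\Q):=\liminf_{T\to\infty}\frac1T\Big(\E^\Q[R_T]+\frac1\e\mathcal H_T(\Q)\Big).
\]

\begin{proposition}\label{P:saddle}
In the setting of Theorem \ref{T:upper}, the following hold.
\begin{enumerate}
\item For $\e>0$, the control $\widehat\xi$ and the Girsanov kernel $\psi^\e$ form a saddle point. That is, $\mathcal J^\e(\xi,\Q^\e)\le\lambda^\e\le\mathcal J^\e(\widehat\xi,\Q)$ for all $\Q$ and all $\xi$ for which $\Q^\e$ is defined.
\item For $\e\ge0$ and under $\widehat\xi$, we have $\he_n\to\e$ in $\Q^\e$-probability. Moreover, for every $f\in C([0,\infty))$,
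\[
\E^{\Q^\e}\Big|\frac1T\int_0^Tf(X_t)dt-\int f\,d\nu_\e\Big|\longrightarrow0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Proof of (1):} The second inequality follows from \eqref{J} and Theorem \ref{T:upper}. By \eqref{density}, the logarithm of the density of $\Q^\e$ on $\cF_T$ is at most $H(\e)T-\e R_T+v^\e(x)$. This gives the first.

\textbf{Proof of (2):} Let $\e>0$ and $u>0$. The function $\Psi_{i+1}$ is bounded away from zero on $\{|y-y_\e|\ge u\}$. So \eqref{density} and \eqref{key} give $\Q^\e(|y_n-y_\e|\ge u)\le Ct_n^Ce^{-c_0t_n}$, and $\he_n\to\e$.

For $\e=0$, choose $\eta>0$ with $\lambda^\eta>\lambda^0-u$. Markov's inequality and Theorem \ref{T:upper} give
\[
\PP(y_n\le\lambda^0-u)\le Ct_n^C\,e^{\eta t_n(\lambda^0-u-\lambda^\eta)}\longrightarrow0,
\]
and so $\he_n\to0$.

For $\beta\le\bar x$, let $\langle f\rangle_\beta$ be the average of $f$ over $(0,\beta)$ with weight $e^{-2v^\e}m$. Put $\chi':=e^{2v^\e}\cP[(f-\langle f\rangle_\beta)e^{-2v^\e}]$. Then $\cA^\e\chi=f-\langle f\rangle_\beta$ and $\chi'(\beta)=0$, and $|\chi'|\le C$ on $[0,\bar x]$ uniformly in $\beta$. Apply It\^o's formula with $\beta=\beta_{\he_n}$. It shows that $\int_{t_n}^{t_{n+1}}(f(X_t)-\langle f\rangle_\beta)dt$ has $L^2(\Q^\e)$-norm $O(\sqrt{L_n})$. Since $\langle f\rangle_{\beta_{\he_n}}\to\int f\,d\nu_\e$ boundedly in probability, summing over $n$ completes the proof.
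\end{proof}

Now let the profit $\pi(x,\theta)$ depend on an aggregate index $\theta>0$, and let $f\in C([0,\infty))$ and a function $F$ be given. As in \cite{FT}, $\theta$ is an \emph{equilibrium index at level $\e$} if
\begin{equation}\label{consistency}
\theta=F\Big(\int f\,d\nu^\theta_\e\Big),
\end{equation}
where $\nu^\theta_\e$ is the density $\nu_\e$ for the profit $\pi(\cdot,\theta)$. Let $\widehat\xi(\theta)$ be the rule of Theorem \ref{T:upper} for this profit. The rule is not time-homogeneous, so by its stationary distribution we mean the limit of its occupation measures. Theorems \ref{T:concave} and \ref{T:upper} and Proposition \ref{P:saddle} give the following.

\begin{corollary}\label{C:mfg}
Let $\theta$ be an equilibrium index at level $\e\ge0$. Suppose that the model with profit $\pi(\cdot,\theta)$ satisfies Assumption \ref{A1}, and also Assumption \ref{A2} or, more generally, $H''<0$ on $[0,\infty)$. Then:
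\begin{enumerate}
\item $\widehat\xi(\theta)$ is a long-run optimal response to $\theta$ at every level $\e'\ge0$;
\item under $\Q^\e$ its stationary distribution is $\nu^\theta_\e$, which reproduces $\theta$ through \eqref{consistency};
\item if $\e>0$, it forms a saddle point with $\psi^\e$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $\e=0$, and suppose that the states really evolve under $\PP$. The corollary says that an ambiguity-neutral equilibrium index remains an equilibrium of the long-run game for agents with arbitrary, possibly different, levels of ambiguity. Each agent keeps her full long-run guarantee $\lambda^{\e'}$ by standing ready to move the barrier after poor rewards. Compared with the barrier tailored to her level $\e'>0$, she gives up at most $(\Gamma(\e')+o(1))\log T$ in total.
\end{remark}

\section{A Case Study: The Dirty-Capacity Model}\label{S6}

The benchmark of \cite{FT} has constant $c>0$ and
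\begin{equation}\label{bench}
b(x)=\kappa-\alpha x,\qquad \sigma(x)=\sigma_0x,\qquad \pi(x)=\theta^{-(1+\delta)}x^\delta,
\end{equation}
with $\kappa,\alpha,\sigma_0,\theta>0$ and $\delta\in(0,1)$. Here $\ell^\e$ is strictly concave, has infinite slope at zero, and tends to $-\infty$. So Assumptions \ref{A1} and \ref{A2} hold, and Theorems \ref{T:upper} and \ref{T:lower} apply for all parameter values. We now show that the logarithmic loss does occur.

\begin{proposition}\label{P:bench}
In the model \eqref{bench}, with $\theta$ fixed, $\beta'_\e<0$ and $\Gamma(\e)>0$ for every $\e>0$.
\end{proposition}

\begin{proof}
We use the notation of the proof of Theorem \ref{T:concave}. The left-hand side of \eqref{zeta}, multiplied by $\nu$, is $(\rho\zeta)'$, and $\rho\zeta$ vanishes at both endpoints. Hence $H'-H/\e=-\int A\phi^2d\nu/\e$. Evaluating \eqref{zeta} at $\beta$ and using \eqref{omega} and \eqref{rbeta}, we get
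\[
\beta'_\e=\frac{\psi(\beta)^2-\int\psi^2d\nu}{2\e^2\,\ell_x(\beta)}.
\]
Since $|\psi|=\sigma_0Y$ with $Y(x):=x\phi(x)$, it suffices to show that $Y<Y_1:=Y(\beta)$ on $(0,\beta)$.

Equation \eqref{ODE} can be written as $\frac12\sigma_0^2xY'=-g+\vartheta\,(Y-Y_1)$, where $\vartheta$ is continuous on $(0,\beta]$ and
\[
g(x):=\Big(\frac\kappa x-\alpha\Big)Y_1+\e\pi(x)-\frac{\sigma_0^2}2(Y_1+Y_1^2)-H.
\]
On $(0,\infty)$, the function $g$ first decreases from $+\infty$ and then increases. Also $g(\beta)<0$, because $Y'(\beta)=\e c>0$. So there is $x_0$ with $g>0$ on $(0,x_0)$ and $g<0$ on $(x_0,\beta]$. Since $Y(0)=0<Y_1$, integrating the linear equation for $Y-Y_1$ forward gives $Y<Y_1$ on $(0,x_0]$. Integrating it backward from $\beta$ gives $Y<Y_1$ on $[x_0,\beta)$.
\end{proof}

In this model a fixed barrier is therefore optimal for at most one level $\e>0$, and has linear regret at all others. Our last result shows that Assumption \ref{A1} alone does not guarantee a rule that is optimal at all levels.

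\begin{proposition}\label{P:example}
Take \eqref{bench} with $c=1$. There are coefficients $b_n,\sigma_n$, with $b_n\to b$ and $\sigma_n^2\to\sigma^2$ uniformly, such that the following holds for large $n$. The perturbed model satisfies Assumption \ref{A1}, and its minimax regret on some compact interval of positive levels grows linearly in $T$.
\end{proposition}

\begin{proof}
Fix $\e_0>0$ and put $x_0:=\beta_{\e_0}$. Let $\tau_n:[0,\infty)\to[1/n,1]$ be continuous, equal to $1$ outside $(x_0-1/n,x_0+1/n)$, and equal to $1/n$ at $x_0$. For large $n$, let $b_n,\sigma_n$ agree with $b,\sigma$ near zero and satisfy
\[
(b_n+\pi)'=\tau_n\,(b+\pi)',\qquad (\sigma_n^2)'=\tau_n\,(\sigma^2)'.
\]
This changes $b$ and $\sigma^2$ by $O(1/n)$. It multiplies $\ell^\e_x$ by $\tau_n$ for every $\e$, so Assumption \ref{A1} is preserved.

The solutions of the Volterra equation \eqref{Volterra} converge as $n\to\infty$, and $\Lambda$ is a simple root of \eqref{Robin}. Hence $\Lambda$, its $\eta$-derivatives and $\nu(\beta)$ converge locally uniformly in $(\beta,\eta)$. The optimal barrier is the unique sign change of $\ell^\e-\lambda(\cdot,\e)$, so it converges to $\beta_\e$ for each $\e>0$. By Proposition \ref{P:bench} and the intermediate value theorem, there are $\e_n\to\e_0$ at which the $n$-th model has optimal barrier $x_0$.

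Differentiating $\ell^\e(\beta_\e)=\lambda(\beta_\e,\e)$ gives $\ell^\e_x\beta'_\e=\lambda_\eta+\sigma^2/2$. Thus, in each model,
\[
k=\frac{\e\,\nu\,(\lambda_\eta+\sigma^2/2)^2}{|\ell^\e_x|},
\]
with all terms evaluated at the optimal barrier. In the $n$-th model at level $\e_n$, the denominator is $O(1/n)$. The numerator has a positive limit because $\beta'_{\e_0}\ne0$. Since $s^2$ stays bounded, $H''(\e_n)=k-s^2>0$ for large $n$. Proposition \ref{P:linear} applies.
\end{proof}

\section{Outlook}\label{S7}

In concave models, not knowing the level of ambiguity costs nothing per unit of time in the long run, and \eqref{main} gives its total cost. Three questions remain. First, we have not treated a natural boundary at zero, as in logistic harvesting, where the potential is unbounded. Second, the last expression in \eqref{Gamma2} makes no reference to singular control, and one may ask whether it also governs multidimensional convex problems. Third, Corollary \ref{C:mfg} keeps the aggregate at its stationary value, so it does not describe the transient behavior of a finite population that follows the rule.

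\appendix
\section{Some Technical Results}\label{App}

\begin{proof}[Proof of Lemma \ref{L:fixed}]
\textbf{Existence and proof of (1):} By the bound following \eqref{P}, Picard iteration solves
\begin{equation}\label{Volterra}
U(x)=1+\int_0^x\cP\big[(\eta\pi-\Lambda)U\big](y)dy.
\end{equation}
The solution satisfies $\cL U=(\eta\pi-\Lambda)U$ and has the regularity stated in (1). We look for $\Lambda$ such that $U>0$ on $[0,\beta]$ and
\begin{equation}\label{Robin}
U'(\beta)+\eta c(\beta)U(\beta)=0.
\end{equation}
For $\Lambda<0$, both $U$ and the left-hand side of \eqref{Robin} are positive. For large $\Lambda$, $U$ vanishes in $(\beta/2,\beta)$ by Sturm's comparison theorem. Take the first $\Lambda\ge0$ at which one of the two positivity properties fails. At this value $U\ge0$ on $[0,\beta]$, and the left-hand side of \eqref{Robin} is nonnegative. Any zero of $U$ in $(0,\beta]$ would thus be double, which is impossible. So $U>0$ and \eqref{Robin} holds.

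This value is unique, since two such solutions satisfy $(\Lambda_1-\Lambda_2)\int_0^\beta U_1U_2m=0$ by Green's identity. For $\eta=0$ it is $\Lambda=0$, with $U=1$. Put $v:=-\log U$ on $[0,\beta]$, and extend it by $v_x=\eta c$. Then \eqref{ODE} holds.

From $\big((U_\Lambda'U-U_\Lambda U')/S'\big)'=-U^2m$ we obtain
\[
\partial_\Lambda\Big(-\frac{U'}U\Big)(\beta)=\frac{S'(\beta)}{U(\beta)^2}\int_0^\beta U^2m=\frac2{\sigma^2(\beta)\nu(\beta)}>0.
\]
The implicit function theorem, applied to $-U'/U-\eta c=0$ at $\beta$, shows that $\Lambda$ is $C^2$.

\textbf{Proof of (2):} On $(0,\beta]$, the function $w:=\phi-\eta c$ satisfies
\[
\tfrac12\sigma^2w'+\big(b-\eta\sigma^2c-\tfrac12\sigma^2w\big)w=\Lambda-\eta\ell^\eta.
\]
Equivalently, $(e^{-v-\eta\bar c}w/S')'=(\Lambda-\eta\ell^\eta)e^{-v-\eta\bar c}m$. Integrating from zero and using $w(\beta)=0$ gives $\Lambda=\eta\lambda$ and \eqref{gap}. The weighted average $\lambda$ is $C^1$ by (1).

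Next, $w'(\beta)=2(\Lambda-\eta\ell^\eta(\beta))/\sigma^2(\beta)$. Implicit differentiation therefore gives $\Lambda_\beta=\nu(\beta)(\eta\ell^\eta(\beta)-\Lambda)$. This is \eqref{dbeta} for $\eta>0$, and the case $\eta=0$ follows by continuity.

\textbf{Proof of (3):} Differentiating \eqref{ODE} in $\eta$ gives
\begin{equation}\label{Poisson}
\cA v_\eta+\pi=\Lambda_\eta,\quad z(\beta)=c(\beta);\qquad \cA v_{\eta\eta}=\sigma^2z^2+\Lambda_{\eta\eta},\quad v_{\eta\eta x}(\beta)=0.
\end{equation}
We have $\nu\cA g=(\frac12\sigma^2\nu g')'$, and $\sigma^2\nu$ vanishes at zero. Integrating the equation for $v_{\eta\eta}$ against $\nu$ gives the formula for $s^2$. It is positive because $z(\beta)>0$.

\textbf{Proof of (4):} The initial jump leaves $\eta R+v(X)$ unchanged. By It\^o's formula and \eqref{ODE}, $Z=\mathcal E(-\int\sigma\phi(X)dW)$, and the integrand is bounded. Under $\Q$, the reflected process has generator $\cA$ and is driven by a Brownian motion $W^\Q$. Let $N:=\int\sigma z(X)dW^\Q$. By \eqref{Poisson},
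\begin{gather*}
R_L-\Lambda_\eta L=N_L-v_\eta(X_L)+v_\eta(x),\\
\E^\Q\langle N\rangle_L=s^2(\beta,\eta)L+\E^\Q[v_{\eta\eta}(X_L)]-v_{\eta\eta}(x).
\end{gather*}
The functions $\sigma z$, $v_\eta$ and $v_{\eta\eta}$ are bounded with the required uniformity, which completes the proof.
\end{proof}

\end{document}
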